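# Optimal arcs and the minimum value function for complete Hamiltonian systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study problems of Lagrange in $R^n$ whose Lagrangian is measurable in time, lower semicontinuous, convex in the velocity, and possibly infinite. The usual growth conditions in the state are replaced by a dynamical condition. Suppose the Hamiltonian has a finite majorant, convex in the momentum and locally Lipschitz with summable bounds, whose trajectories do not escape in finite time. Wherever the minimum value function of the majorant is locally bounded below, feasible problems have optimal arcs and the original minimum value function is lower semicontinuous. This contains the existence and semicontinuity assertions of Rockafellar's theorems of 1973. When the Hamiltonian is its own majorant, the condition is also necessary.

For Lagrangians with locally summable bounds, superlinear growth in the velocity is removed as well. Here the Hamiltonian must be locally Lipschitz with summable bounds on an open domain containing the zero momenta, tend to $+\infty$ at the boundary, and be complete in both directions of time. One finite minimum value then implies existence and continuity for all endpoints on all interior subintervals.

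## 1. Statement of main results

Throughout, $L:[a,b]\times R^n\times R^n\to(-\infty,+\infty]$ is lower semicontinuous in $(x,v)$, convex in $v$, and measurable for the product of the Lebesgue and Borel $\sigma$-algebras. Put
$$S=\{(t_0,t_1)\mid a\le t_0\le t_1\le b\},\qquad Z=S\times R^n\times R^n.$$
An *arc* is an absolutely continuous $x:[t_0,t_1]\to R^n$ with $(t_0,t_1)\in S$. Its *data* are $(t_0,t_1,x(t_0),x(t_1))\in Z$, and $\|x\|=\max|x(t)|$. For $z=(t_0,t_1,c_0,c_1)$ let
$$F(z)=\inf\{I_L(x)\mid x\text{ has data }z\},\qquad I_L(x)=\int_{t_0}^{t_1}L(t,x(t),\dot x(t))\,dt. \tag{1.1}$$
The Hamiltonian is
$$H(t,x,p)=\sup_v\{p\cdot v-L(t,x,v)\}. \tag{1.2}$$
It satisfies the *boundedness condition* if, for each $r$ and $p$, it is majorized for $|x|\le r$ by a summable function of $t$. Our hypotheses always give this at least for $p=0$, so that $I_L(x)$ is well defined in $(-\infty,+\infty]$.

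Rockafellar [12] proved that the infimum (1.1) is attained and that $F$ is lower semicontinuous, under conditions on the least upper semicontinuous majorant of $H$ that is concave in $x$. His Theorem 1 concerns short intervals, and his Theorems 2 and 3 concern all intervals. In [13] he used instead the condition
$$H(t,x,p)\le\mu(t,p)+|x|\,(\sigma(t)+\rho(t)|p|), \tag{1.3}$$
with $\mu(\cdot,p)$ summable and $\sigma,\rho$ nonnegative and summable. Related growth conditions appear in Olech [11] and Ioffe [8]. We shall use majorants whose growth in $x$ is unrestricted, and ask only that their trajectories do not blow up.

Let $K:[a,b]\times R^n\times R^n\to(-\infty,+\infty]$ be measurable in $t$ and convex in $p$, and put $\Omega=\{K<+\infty\}$. We call $K$ *regular* if the following hold.

**(R1)** $\Omega$ is relatively open and contains every point $(t,x,0)$, and $K\to+\infty$ along every sequence converging to a point outside $\Omega$.

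**(R2)** For each compact $Q\subset\Omega$ there is a summable $k_Q$ such that, on the section of $Q$ at any time $t$, the function $K(t,\cdot,\cdot)$ is Lipschitz with constant $k_Q(t)$ and $|K|\le k_Q(t)$.

Condition (R1) is automatic when $K$ is finite. A *trajectory* of $K$ is a locally absolutely continuous pair $(x,p)$, defined on a subinterval of $[a,b]$ and with graph in $\Omega$, such that
$$(-\dot p(t),\dot x(t))\in\partial K(t,x(t),p(t))\quad\text{a.e.} \tag{1.4}$$
Here $\partial$ is the generalized gradient in $(x,p)$ of Clarke [3]. For smooth $K$, (1.4) is Hamilton's system. We call $K$ *forward complete* if the graph of every trajectory on an interval $[s,\tau)$ lies in a compact subset of $\Omega$. It is *complete* if this holds for intervals $(s,\tau]$ too.

The Lagrangian of $K$ is $\Lambda(t,x,v)=\sup_p\{p\cdot v-K(t,x,p)\}$, and its minimum value function is denoted by $G$. For finite $K$, put
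$$\varrho(r,\lambda)=\sup\{|x(\tau)|\mid (x,p)\text{ is a trajectory on some }[s,\tau],\ |x(s)|\le r,\ |p(s)|\le\lambda\}.$$
Under forward completeness this number is finite (Lemma 2).

**Theorem 1.** *Suppose $H\le K$ for almost every $t$, where $K$ is finite, regular and forward complete. Let $S'\subset S$ be arbitrary. Let $U$ be the set of points of $Z'=S'\times R^n\times R^n$ having a neighborhood in $Z'$ on which $G$ is bounded below.*

(a) *For each $z\in U$ with $F(z)<+\infty$, the infimum defining $F(z)$ is attained.*

(b) *$F$ is lower semicontinuous relative to $U$.*

(c) *For all $z\in Z$ and $\delta,\lambda>0$, every arc $x$ with data $z$ and $\|x\|>\varrho(|c_0|+\delta,\lambda)$ satisfies*
$$I_L(x)\ge\delta\lambda+\inf_{|c-c_0|\le\delta}G(t_0,t_1,c,c_1). \tag{1.5}$$
*In particular, $F(z)$ has this lower bound when $|c_1|>\varrho(|c_0|+\delta,\lambda)$.*

**Corollary 1.** *Suppose $H$ itself is finite, regular and forward complete. Then (a) and (b) hold on a relatively open subset of $Z'$ if and only if $F$ is locally bounded below on that subset.*

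**Corollary 2.** *Under the hypothesis of Theorem 1, fix $t_0,t_1,c_0$ and a lower semicontinuous $l:R^n\to(-\infty,+\infty]$. Suppose that, for some $\delta>0$, $G(t_0,t_1,c,c_1)+l(c_1)$ is bounded below on the set where $|c-c_0|\le\delta$ and $l(c_1)<+\infty$. Then $I_L(x)+l(x(t_1))$ attains its infimum over the arcs on $[t_0,t_1]$ with $x(t_0)=c_0$, unless that infimum is $+\infty$.*

In §4 we show that Theorem 1 contains assertions (a) and (b) of [12, Theorems 1–3], as well as the same assertions under (1.3). Corollary 1 identifies exactly, within its class, the intervals on which these assertions hold. The convex growth conditions $(G_r)$ of [12] cannot persist in our setting, since they force $F$ to have an affine minorant in $(c_0,c_1)$, and this fails for $L=v^2-x^2$. Estimate (1.5) takes their place. We do not claim that it reproduces them.

The next theorem also gives up the boundedness condition, and with it superlinear growth in $v$. Even uniformly bounded level sets of $I_L$ may now fail to be weakly compact.

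**Theorem 2.** *Suppose $H$ is regular and complete, but not necessarily finite. Suppose $L$ is majorized on each bounded set of pairs $(x,v)$ by a summable function of $t$. Let $U$ be the set of $z\in Z$, with $t_0<t_1$ and $[t_0,t_1]\ne[a,b]$, near which $F$ is bounded below.*

(a) *For each $z\in U$, the infimum defining $F(z)$ is attained by the $x$-component of a trajectory of $H$.*

(b) *On $U$, $F$ is finite and continuous, and it is locally Lipschitz in $(c_0,c_1)$, locally uniformly in $(t_0,t_1)$.*

**Theorem 3.** *Under the hypotheses of Theorem 2, suppose $F(s_0,s_1,d_0,d_1)>-\infty$ for one point of $Z$. Then $U$ contains every $z$ with $s_0<t_0<t_1<s_1$.*

**Corollary 3.** *Let $L$ be independent of $t$ and satisfy the hypotheses of Theorem 2 on every interval. There is a number $T^*\in[0,+\infty]$, independent of the endpoints, such that (a) and (b) of Theorem 2 hold when $0<t_1-t_0<T^*$, while $F=-\infty$ when $t_1-t_0>T^*$.*

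These statements are of the Hopf–Rinow type. Completeness is a familiar hypothesis for the regularity of minimizers, as in Mather [9]. The closest earlier use of it for existence that we know is due to Minguzzi [10, §5.2]. He treats smooth Lagrangians quadratic in the velocity, on a manifold. His Theorem 5.17 derives coercivity and attainment from completeness of the Euler–Lagrange flow, together with finiteness and lower semicontinuity of the least action at the given endpoints. We claim no novelty for that class. Theorem 1 allows measurable data, constraints on states and velocities, and uncontrollable systems. Theorems 2 and 3 allow linear growth in $v$.

Existence under slow growth has been obtained by Clarke [4] and Cellina and Ferriero [2], among others, for Lagrangians with a lower bound that confines minimizing arcs. The last clause of (R1) is a Hamiltonian counterpart of the energy condition in [2]. For $n=1$ and $L\in C^3$ with $L_{vv}>0$ and $L\ge\alpha|v|+\beta$, $\alpha>0$, Gratwick, Sedipkov, Sychev and Tersenov [7] proved existence when no bounded extremal has a velocity that blows up. Their theorem and Theorem 2 do not contain each other.

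The idea behind (1.5) is that of Čaklović, Li and Willem [1]: a functional that is bounded below but not coercive has almost critical points far away. Endpoints are perturbed in a geodesic problem by Ekeland [6]. A linear penalty on time is used to bound the energy of Lorentzian geodesics in [14]. A Palais–Smale condition for nonconvex control problems with a different purpose is studied in [5].

## 2. Preliminary facts

We write $B_r$ for the closed ball of radius $r$ about $0$. Arcs are extended to $[a,b]$ by constants when they are compared. A sequence of arcs *converges* if the endpoints of their intervals converge, the extensions converge uniformly, and their derivatives converge weakly in $L^1$.

**Lemma 1.** *Suppose $H$ satisfies the boundedness condition. If $\|x_i\|$ and $I_L(x_i)$ are bounded above, then a subsequence converges to an arc $x$ with $I_L(x)\le\liminf I_L(x_i)$.*

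*Proof.* Let $\|x_i\|\le R$. By convexity of $H$ in $p$, for each $N\ge0$ there is a summable $\phi_N\ge0$ with $L\ge N|v|-\phi_N(t)$ for $|x|\le R$. Hence, for measurable $E\subset[a,b]$,
$$N\int_E|\dot x_i|\le I_L(x_i)+\int_E\phi_N+\int_a^b\phi_0.$$
The derivatives are therefore uniformly integrable, and a subsequence converges.

By [12, Lemma 3], the boundedness condition and our standing assumptions make $I_L$ sequentially weakly lower semicontinuous in $W^{1,1}$ on any fixed interval. Apply this on compact subintervals of the interior of the limit interval, and use $L\ge-\phi_0$ on the remainder. ∎

For the rest of this section $K$ is regular. Then $K(t,\cdot,\cdot)$ is continuous with values in $(-\infty,+\infty]$. The supremum defining $\Lambda$ can thus be taken over rational $p$, and $\Lambda$ satisfies the standing assumptions on $L$. Fix compact sets $\Omega_j\subset\operatorname{int}\Omega_{j+1}$ with union $\Omega$. Interiors are relative to $[a,b]\times R^{2n}$.

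For $\eta\ge0$, an *$\eta$-trajectory* is an absolutely continuous $w=(x,p)$ on a compact interval such that $\{t\}\times(w(t)+B_\eta)\subset\Omega$ for all $t$ and
$$(-\dot p,\dot x)\in B_\eta+\operatorname{co}\bigcup_{|w'-w(t)|\le\eta}\partial K(t,w')\quad\text{a.e.}$$

**Lemma 2.** (a) *If $w_i$ are $\eta_i$-trajectories with $\eta_i\to0$ and with graphs in one compact subset of $\Omega$, then a subsequence converges to a trajectory.*

(b) *Let $K$ be forward complete and $Q_0\subset\Omega$ compact. There are $\bar\eta>0$ and a compact set $Q'$, with $Q_0\subset Q'\subset\Omega$, containing the graph of every $\eta$-trajectory that starts in $Q_0$ and has $\eta\le\bar\eta$.*

*Proof.* (a) By (R2), the functions $|\dot w_i|$ eventually have a common summable bound, so a subsequence converges to some $w$. By Mazur's lemma, $\dot w(t)$ belongs for almost every $t$ to the closed convex hull of every tail of the sequence $\dot w_i(t)$. Since $\partial K(t,\cdot)$ is upper semicontinuous with compact convex values, (1.4) follows.

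(b) Otherwise there are $\eta_i$-trajectories $w_i$, with $\eta_i\to0$, that start in $Q_0$ and leave $\Omega_i$. For each $l$ so large that $Q_0\subset\operatorname{int}\Omega_l$, and for $i\ge l$, stop $w_i$ when its graph first leaves $\operatorname{int}\Omega_l$.

By (a) and a diagonal argument, the stopped arcs converge for each $l$ to a trajectory on an interval $[s,\tau_l]$. These trajectories extend one another, and the $l$th ends on the boundary of $\Omega_l$. The boundaries are disjoint, so $\tau_l$ increases strictly. The union is a trajectory on $[s,\sup\tau_l)$ lying in no compact subset of $\Omega$, a contradiction. ∎

Our hypotheses do not make the usual necessary conditions available for $\Lambda$. We therefore work with smooth approximations, which depend on a radius $R>0$ and a summable function $m\ge1$.

Let $X=[a,b]\times B_{R+1}$, and write $\Omega(t,x)$ and $\Omega_j(t,x)$ for the sections in $p$. Fix $j$. For each $(t,x)\in X$, the compact set $\Omega_j(t,x)\cup\{0\}$ lies in the interior of a polytope $C$ contained in the open convex set $\Omega(t,x)$. The inclusions $\Omega_j(t',x')\cup\{0\}\subset C\subset\Omega(t',x')$ then hold for all nearby $(t',x')$.

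Take a finite Lipschitz partition of unity $\chi_i$ on $X$ subordinate to these neighborhoods, with corresponding polytopes $C_i$, and put
$$P_j(t,x)=\sum_i\chi_i(t,x)C_i.$$
This convex set contains $\Omega_j(t,x)\cup\{0\}$, and the graph of $P_j$ is a compact subset of $\Omega$. Define
$$\tilde K_j(t,x,p)=\min_{q\in P_j(t,x)}\{K(t,x,q)+m(t)|p-q|\}. \tag{2.1}$$
This function is convex and $m(t)$-Lipschitz in $p$. Writing $q=\sum\chi_i(t,x)q_i$ with $q_i\in C_i$, we see from (R2) that it is measurable in $t$, and Lipschitz on $B_{R+1}\times R^n$ with a summable constant $l_j(t)$. Also,
$$\tilde K_j\le K\ \text{ on }\Omega_j,\qquad \tilde K_j(t,x,p)\ge p\cdot v-\Lambda(t,x,v)\ \text{ if }|v|\le m(t). \tag{2.2}$$

Choose $0<\epsilon_j<1/j$ so that $e_j=\epsilon_jl_j$ has integral at most $1/j$. For $|x|\le R$, let $K_j$ be obtained by mollifying $\tilde K_j$ in $(x,p)$ over balls of radius $\epsilon_j$ and then adding $\epsilon_j|p|^2/2$. Thus
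$$\bigl|K_j-\tilde K_j-\epsilon_j|p|^2/2\bigr|\le e_j(t). \tag{2.3}$$
Let $L_j$ be the Lagrangian of $K_j$, set equal to $+\infty$ for $|x|>R$, and write $I_j=I_{L_j}$. Lemma 1 applies to each $L_j$.

**Lemma 3.** (a) *$L_j\le\Lambda+e_j(t)$ if $|x|\le R$ and $|v|\le m(t)$.*

(b) *If $I_j(y_j)$ is bounded above along a sequence $j\to\infty$, then a subsequence of the arcs $y_j$ converges to an arc $y$ with $I_\Lambda(y)\le\liminf I_j(y_j)$.*

(c) *Let $y$ minimize $I_j$, with finite value, among arcs on $[s,\tau]$ with the same endpoints, and suppose $\|y\|<R$. Then $p=\nabla_vL_j(t,y,\dot y)$ has an absolutely continuous representative, and*
$$\dot y=\nabla_pK_j(t,y,p),\qquad \dot p=-\nabla_xK_j(t,y,p)\quad\text{a.e.} \tag{2.4}$$
*For every Lipschitz $\xi$, the derivative of $I_j(y+h\xi)$ at $h=0$ is $p(\tau)\cdot\xi(\tau)-p(s)\cdot\xi(s)$.*

*Proof.* Part (a) follows from (2.2) and (2.3).

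(b) Let $k$ be a summable bound for $|K(t,x,0)|$ on $X$. Since $0\in P_j$, we have $\tilde K_j\le k+m|p|$. Hence
$$L_j\ge(|v|-m)_+^2/(2\epsilon_j)-k-e_j.$$
Thus $(|\dot y_j|-m)_+\to0$ in $L^2$, and a subsequence converges to an arc $y$ on some $[s,\tau]$.

Let $p$ be measurable, with $(t,y(t),p(t))\in\Omega_N$ for all $t\in[a,b]$. Eventually $(t,y_j(t),p(t))\in\Omega_{N+1}\subset\Omega_j$. By (2.2), (2.3) and (R2),
$$\liminf I_j(y_j)\ge\int_s^\tau[p\cdot\dot y-K(t,y,p)]\,dt.$$
Enumerate the rational points $q$, beginning with $0$. For large $N$, let $p_N(t)$ maximize $q\cdot\dot y(t)-K(t,y(t),q)$ among those of the first $N$ points for which $(t,y(t),q)\in\Omega_N$. The resulting integrands are at least $-k$ and increase to $\Lambda(t,y,\dot y)$. Monotone convergence gives (b).

(c) Since $K_j$ is smooth in $(x,p)$ and strongly convex in $p$, $L_j$ is $C^1$ in $(x,v)$ for $|x|<R$. Its gradient $\nabla_vL_j$ is the maximizing $p$, and $\nabla_xL_j=-\nabla_xK_j$ at that $p$. Moreover,
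$$|\nabla_xL_j|\le l_j(t),\qquad |\nabla_vL_j|\le(|v|+m(t))/\epsilon_j.$$
These bounds justify differentiation under the integral along Lipschitz variations. The du Bois-Reymond lemma and integration by parts give the assertions. ∎

**Lemma 4.** *Let $K$ be forward complete and $r>0$. There are a compact $Q\subset\Omega$ and a summable $m_0\ge1$ with the following property. For any $R$ and any $m\ge m_0$, there are $\eta_j\to0$ such that, for all large $j$, every solution of (2.4) on a compact interval whose graph starts in the closure of*
$$A_j=\{(t,x,p)\mid |x|\le\min(r,R),\ |p|\le r,\ K_j(t,x,p)\le r\}$$
*is an $\eta_j$-trajectory with graph in $Q$. Every trajectory with graph in $Q$ satisfies $|\dot x|\le m_0$ a.e.*

*If $K$ is finite, the condition $K_j\le r$ may be omitted from $A_j$. If $K$ is complete, it suffices that the graph meet $A_j$ at some time.*

*Proof.* We first find a compact $Q_0\subset\Omega$, depending only on $r$, that contains $A_j$ for large $j$. If $K$ is finite, take $Q_0=[a,b]\times B_r\times B_r$.

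In general, let $C$ be the closure of $\{|x|\le r+1,\ |p|\le r+2,\ K\le r\}$. By (R1), it is a compact subset of $\Omega$. Choose $\gamma\in(0,1]$ so that
$$Q_0=\{(t,w)\mid |w-w'|\le2\gamma\text{ for some }(t,w')\in C\}$$
lies in $\Omega$. By (R2) near $p=0$ and convexity, there is a summable $k\ge0$ with $K(t,x,q)\ge-k(t)(1+|q|)$ for $|x|\le r+1$. We require
$$m_0\ge k+\bigl(r+(r+2)k\bigr)/\gamma.$$

Suppose $(t,x,p)\in A_j$ and $\epsilon_j\le\gamma$. Then $\tilde K_j(t,x',p')\le r$ for some $(x',p')$ within $\epsilon_j$ of $(x,p)$. For a minimizing $q$ in (2.1), we obtain
$$K(t,x',q)\le r,\qquad (m-k)|p'-q|\le r+(r+2)k.$$
Thus $|p'-q|\le\gamma$ and $(t,x',q)\in C$, whence $(t,x,p)\in Q_0$.

Now take $Q'$ and $\bar\eta$ from Lemma 2(b), for both directions of time if $K$ is complete. Choose $N$ with $Q'\subset\operatorname{int}\Omega_N$, put $Q=\Omega_N$, and require also $m_0\ge k_{\Omega_{N+2}}$. This gives the stated bound on $|\dot x|$.

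At each point of $\Omega_{N+1}$, the convex function $K(t,x,\cdot)$ has a subgradient of norm at most $m(t)$. For $j\ge N+1$, the minimum in (2.1) is therefore attained there at $q=p$, so $\tilde K_j=K$ on $\Omega_{N+1}\cap(X\times R^n)$. Consequently, for large $j$, $\nabla K_j$ at a point of $Q$ is an average of gradients of $K(t,\cdot,\cdot)$ over a ball of radius $\epsilon_j$, plus $(0,\epsilon_jp)$.

A solution of (2.4) is thus an $\eta_j$-trajectory as long as its graph remains in $Q$, where $\eta_j=\epsilon_j(1+\max_Q|p|)$. When $\eta_j\le\bar\eta$, Lemma 2(b) keeps the graph in $Q'$, so it never reaches the boundary of $Q$. ∎

## 3. A boundedness theorem and the proofs of the main results

The following theorem says that an arc which goes far away can be made much cheaper by a small change in its initial data.

**Theorem 4.** *Let $K$ be regular and forward complete, and let $r,\lambda>0$. There is $\varrho<+\infty$ with the following property. If $\delta>0$ and $x$ is an arc with data $(t_0,t_1,c_0,c_1)$ such that*
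$$|c_0|+\delta\le r,\qquad t_0\ge a+\delta,\qquad \|x\|>\varrho,$$
*then*
$$I_\Lambda(x)\ge\delta\lambda+\inf\{G(s,t_1,c,c_1)\mid t_0-\delta\le s\le t_0,\ |c-c_0|\le\delta\}. \tag{3.1}$$
*If $K$ is finite, one may take $\varrho=\varrho(r,\lambda)$, restrict the infimum to $s=t_0$, and omit the condition $t_0\ge a+\delta$.*

*Proof.* Take $Q$ and $m_0$ from Lemma 4, applied with $\max(r,\lambda)$. Let $\varrho_Q$ be the larger of $r$ and the maximum of $|x|$ on $Q$. Put $\varrho=\varrho_Q$ in the general case and $\varrho=\varrho(r,\lambda)\ge r$ in the finite case.

We may assume $I_\Lambda(x)<+\infty$. Choose $\sigma$ with $|x(\sigma)|>\varrho$; necessarily $\sigma>t_0$. Form the approximations of §2 with
$$R>\max(\|x\|,\varrho_Q),\qquad m=\max(m_0,|\dot x|).$$
Let $\psi_j(c)=\lambda(|c-c_0|^2+j^{-2})^{1/2}$, so that $|\nabla\psi_j|<\lambda$. Minimize
$$J_j(y)=\lambda(t_0-s)+\psi_j(y(s))+I_j(y)$$
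over arcs $y$ on $[s,t_1]$ such that
$$t_0-\delta\le s\le t_0,\qquad |y(s)-c_0|\le\delta,\qquad y=x\ \text{ on }[\sigma,t_1].$$
In the finite case fix $s=t_0$. By Lemma 1 there is a minimizer $y_j$, with initial time $s_j$. Comparison with $x$, using Lemma 3(a), gives
$$J_j(y_j)\le I_\Lambda(x)+o(1).$$

Suppose that, for infinitely many $j$, either $s_j=t_0-\delta$ or $|y_j(s_j)-c_0|=\delta$. For these $j$,
$$I_j(y_j)\le I_\Lambda(x)-\delta\lambda+o(1),$$
and Lemma 3(b) yields (3.1). It remains to exclude the other possibility: that for all large $j$,
$$s_j>t_0-\delta,\qquad |y_j(s_j)-c_0|<\delta. \tag{3.2}$$

Assume (3.2). On every interval $[s_j,\tau]\subset[s_j,\sigma]$ on which $|y_j|<R$, Lemma 3(c) gives a solution $(y_j,p_j)$ of (2.4). Varying the initial point shows that
$$p_j(s_j)=\nabla\psi_j(y_j(s_j)).$$
We claim that the initial point of this solution lies in the closure of $A_j$. In the finite case this is already clear.

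In the general case, extend $y_j$ to $[s_j-h,s_j]$ by a solution of
$$\dot y=\nabla_pK_j(t,y,\nabla\psi_j(y)).$$
The right side is continuous in $y$ and bounded by $m(t)+\lambda$. A solution therefore exists for small $h>0$, and by (3.2) the extension is admissible. Along it,
$$L_j(t,y,\dot y)=\frac{d}{dt}\psi_j(y)-K_j(t,y,\nabla\psi_j(y)).$$
The extension cannot decrease $J_j$, so
$$0\le\lambda h-\int_{s_j-h}^{s_j}K_j(t,y,\nabla\psi_j(y))\,dt.$$
Hence $K_j(t,y(t),\nabla\psi_j(y(t)))\le\lambda$ at times $t$ arbitrarily close to $s_j$. This proves the claim.

By Lemma 4, $(y_j,p_j)$ is an $\eta_j$-trajectory with graph in $Q$ on each interval considered. In particular $|y_j|\le\varrho_Q<R$ there. By continuity, $|y_j|$ cannot reach $R$ on $[s_j,\sigma]$, so the conclusion holds on this whole interval. Thus $|x(\sigma)|=|y_j(\sigma)|\le\varrho_Q$, a contradiction in the general case.

In the finite case, Lemma 2(a) gives a limiting trajectory $(y,p)$ with $|y(t_0)|\le r$, $|p(t_0)|\le\lambda$ and $y(\sigma)=x(\sigma)$. This contradicts $|x(\sigma)|>\varrho(r,\lambda)$. ∎

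**Proof of Theorem 1.** The inequality $H\le K$ implies that $L\ge\Lambda$ and that $H$ satisfies the boundedness condition. Assertion (c) follows from Theorem 4.

Given a point of $U$, choose a bounded neighborhood $N$ of it in $Z'$, and numbers $\delta>0$ and $\mu$, such that
$$G(t_0,t_1,c,c_1)\ge\mu\quad\text{whenever }z\in N,\ |c-c_0|\le\delta.$$
For any real $\alpha$, take $\lambda>0$ with $\mu+\delta\lambda>\alpha$. By (c), the arcs with data in $N$ and $I_L\le\alpha$ are uniformly bounded. Lemma 1, applied to minimizing sequences with fixed or convergent data, gives (a) and (b). ∎

**Proof of Corollaries 1 and 2.** In Corollary 1, sufficiency is the case $K=H$ of Theorem 1. Conversely, (a) implies $F>-\infty$, and (b) then makes $F$ locally bounded below.

In Corollary 2, add $l(x(t_1))$ to both sides of (1.5). Taking $\lambda$ large shows that minimizing sequences are uniformly bounded. Since $l$ is bounded below on bounded sets, Lemma 1 applies. ∎

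**Proof of Theorem 2.** Take $K=H$, so that $\Lambda=L$ and $G=F$. Fix $\bar z\in U$. The hypotheses are invariant under reversal of time, so we may assume $\bar t_0>a$.

Choose a small compact neighborhood $N$ of $\bar z$ that is a product of two intervals and two balls, and on which $t_1-t_0\ge d>0$. The affine arcs with data in $N$ have speeds at most some $V_0$ and integrals at most some $\alpha$. If $N$ and $\delta$ are small, the infimum in (3.1) is bounded below for $z\in N$. Theorem 4 then provides $R$ such that
$$\|x\|<R\quad\text{whenever $x$ has data in $N$ and }I_L(x)\le\alpha. \tag{3.3}$$

Use this $R$, and any summable $m\ge\max(1,V_0)$, in §2. Let $F_j$ be the minimum value function of $L_j$. By Lemmas 1 and 3(a), $F_j$ is attained on $N$ and is at most $\alpha+1/j$ there.

For large $j$, every minimizer for $L_j$ with data in $N$ has $\|y\|<R$. Otherwise Lemma 3(b) would give an arc with data in $N$, $I_L(y)\le\alpha$ and $\|y\|=R$, contrary to (3.3). These minimizers therefore satisfy (2.4).

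We next show that each such solution meets $A_j$, for a number $r$ independent of $m$. Choose $\kappa\in(0,1]$ with $[a,b]\times B_R\times B_\kappa\subset\Omega$, and a summable bound $k$ for $|H|$ on this set. By (2.2) and (2.3), for large $j$,
$$L_j\ge\kappa|v|-k-e_j-1. \tag{3.4}$$
Hence the minimizers satisfy $\int|\dot y|\le C_1$, where $C_1>0$ is independent of $m$ and $j$.

Put $V=\max(V_0,2C_1/d)$, and let $\ell\ge0$ be a summable majorant of $L$ on $B_R\times B_{V+1}$. Assume now $m\ge V+1$. By (3.4) and Lemma 3(a),
$$|L_j|\le\phi_j:=\ell+k+e_j+1\quad\text{on }B_R\times B_{V+1}.$$
Here $\int\phi_j\le C_2$, again independently of $m$ and $j$. Put $M=4C_2/d$. The sets $\{|\dot y|>V\}$ and $\{\phi_j>M\}$ have measures at most $d/2$ and $d/4$. So at some $t\in[t_0,t_1]$,
$$|\dot y(t)|\le V,\qquad \phi_j(t)\le M,\qquad p(t)=\nabla_vL_j(t,y(t),\dot y(t)).$$
By convexity of $L_j$ in $v$, at this time
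$$|p|\le2M,\qquad K_j(t,y,p)=p\cdot\dot y-L_j(t,y,\dot y)\le(2V+1)M.$$
Thus $r=\max(R,2M,(2V+1)M)$ serves.

Take $Q$ and $m_0\ge V+1$ from Lemma 4 for this $r$. We have proved the following:

$(*)$ For every $m\ge m_0$ and all large $j$, every minimizer for $L_j$ with data in $N$ is the first component of an $\eta_j$-trajectory with graph in $Q$.

Let $x$ be any arc with data $z\in N$ and $I_L(x)\le\alpha$. Take $m=\max(m_0,|\dot x|)$, so that $F_j(z)\le I_L(x)+1/j$. By $(*)$ and Lemmas 2(a) and 3(b), there is a trajectory $(y,p)$ with graph in $Q$ such that
$$y\text{ has data }z,\qquad I_L(y)\le I_L(x),\qquad |\dot y|\le m_0. \tag{3.5}$$
Therefore $F$ does not change on $N$ if $L$ is set equal to $+\infty$ where $|v|>m_0(t)$. The Hamiltonian of the modified Lagrangian is at most $H(t,x,0)+m_0(t)|p|$, so it satisfies the boundedness condition. By (3.3) and Lemma 1, $F$ is finite, attained and lower semicontinuous on $N$. Applying (3.5) to an optimal arc proves (a).

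For (b), fix $m=m_0$. Parts (a) and (b) of Lemma 3, together with (3.5), show that $F_j\to F$ pointwise on $N$. Let $C=\max_Q|p|$. Vary a minimizer for $L_j$ by an affine function with endpoint values $\xi_0,\xi_1$. By $(*)$ and Lemma 3(c), for large $j$ and every $z\in N$,
$$F_j(t_0,t_1,c_0+h\xi_0,c_1+h\xi_1)\le F_j(z)+hC(|\xi_0|+|\xi_1|)+o(h)\quad(h\downarrow0).$$
Also $F_j$ is lower semicontinuous, by Lemma 1. A lower semicontinuous function on $[0,1]$ whose right Dini derivatives are at most $C'$ increases by at most $C'$. Applying this along segments and letting $j\to\infty$, we obtain on $N$
$$|F(t_0,t_1,c_0,c_1)-F(t_0,t_1,c_0',c_1')|\le C(|c_0-c_0'|+|c_1-c_1'|). \tag{3.6}$$

Finally, extend an optimal arc $x$ for $\bar z$ by constants. Then $L(t,x,\dot x)$ is summable on $[a,b]$, and
$$F(t_0,t_1,x(t_0),x(t_1))\le\int_{t_0}^{t_1}L(t,x,\dot x)\,dt\longrightarrow F(\bar z)$$
as $(t_0,t_1)\to(\bar t_0,\bar t_1)$. With (3.6), this gives upper semicontinuity at $\bar z$. ∎

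**Proof of Theorem 3 and Corollary 3.** Let $z$ range over a compact set on which $s_0<t_0<t_1<s_1$. The affine arcs joining $(s_0,d_0)$ to $(t_0,c_0)$, and $(t_1,c_1)$ to $(s_1,d_1)$, have total integral at most a constant $C$. By concatenation,
$$F(z)\ge F(s_0,s_1,d_0,d_1)-C,$$
which proves the theorem. For the corollary, let $T^*$ be the supremum of the lengths of intervals on which $F$ is not identically $-\infty$, and use translation in time. ∎

## 4. Application to growth conditions and control problems

We first show how the earlier growth conditions produce complete majorants.

**Lemma 5.** *Suppose $H$ satisfies the boundedness condition. Suppose there are an arc $q$ on $[a,b]$, a number $\kappa>0$, and summable functions $\beta,\nu$ such that, for almost every $t$ and all $x$,*
$$H(t,x,q(t))+\dot q(t)\cdot x\le\beta(t),\qquad H(t,x,q(t)+p)\le\nu(t)(1+|x|)\ \text{ if }|p|\le2\kappa. \tag{4.1}$$
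*Then the hypothesis of Theorem 1 holds with $U=Z$.*

*Proof.* We may assume $\kappa\le1/2$. Put $\langle x\rangle=(1+|x|^2)^{1/2}$ and
$$H'(t,x,p)=H(t,x,q(t)+p)+\dot q(t)\cdot x-\beta(t).$$
By (4.1) and convexity, $H'\le\nu'(t)\langle x\rangle|p|$ for $|p|\le2\kappa$, with $\nu'\ge0$ summable. By the boundedness condition and convexity, there are summable $\phi_i\ge1$ with $H'\le\phi_i(t)$ for $|x|,|p|\le i$. The function
$$k=\nu'+\sum_i2^{-i}\phi_i/\|\phi_i\|_1$$
is summable, and $\phi_i\le C_ik$ for constants $1\le C_1\le C_2\le\cdots$.

Choose a smooth, convex, nondecreasing $\theta$ that vanishes on $[0,\kappa]$ and satisfies $\theta(s)\ge C_i$ for $s\ge\max(2\kappa,i-1)$. Then $H'\le k(t)E(x,p)$, where
$$E(x,p)=\langle x\rangle|p|+\theta(\langle x\rangle)\,\theta(|p|).$$
For $|p|\le2\kappa$ this follows from the first term. For $|p|\ge2\kappa$ it follows from the second, on taking the least integer $i\ge\max(|x|,|p|)$.

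The function $E$ is smooth where it is positive. It therefore has a constant value $e$ along each trajectory of $kE$. Thus $|p|\le e$, and $\langle x\rangle\le e/\kappa$ whenever $|p|>\kappa$. It follows that $|\dot x|\le k(t)(\langle x\rangle+\text{const})$, and $kE$ is complete by Gronwall's inequality.

Now set
$$K(t,x,p)=k(t)E(x,p-q(t))-\dot q(t)\cdot x+\beta(t).$$
This is a finite regular majorant of $H$. It is complete, because $(x,p)\mapsto(x,p-q)$ carries its trajectories to those of $kE$. Finally, $\Lambda\ge q\cdot v+\dot q\cdot x-\beta$, so
$$G(z)\ge q(t_1)\cdot c_1-q(t_0)\cdot c_0-\int_{t_0}^{t_1}\beta.\qquad∎$$

Under the hypotheses of [12, Theorem 3], the first inequality in (4.1) is formula (3.25) of that paper. Its formula (3.16) majorizes $H$, for each $p$, by an affine function of $x$ with summable coefficients. By convexity in $p$, this gives the second inequality. Assertions (a) and (b) of [12, Theorems 1 and 2] are obtained there by checking the hypotheses of Theorem 3 on short subintervals and on $[a,b]$, respectively. All these assertions are therefore contained in our Theorem 1.

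Under (1.3), convexity in $p$ and the same summation of the $\phi_i$ give a majorant
$$K=k(t)\bigl[\theta(|p|)+|x|(1+|p|)\bigr],$$
with $\theta$ convex and nondecreasing. It is complete, by Gronwall's inequality applied first to $p$ and then to $x$. Put $\lambda(t)=\exp(\int_t^bk)-1$. Along any arc,
$$\frac{d}{dt}(\lambda|x|)\le\Lambda(t,x,\dot x)+k\,\theta(\lambda).$$
So $G$ is locally bounded below, and again $U=Z$.

**Example 1.** Consider the system $\dot x=f(t,x)+B(t)u$, with $u$ in a closed convex set $C\ni0$ and running cost $\frac12|u|^2+W(t,x)$. Assume all data are measurable in $t$. Suppose that, for a summable $k$:

- $|f(t,0)|$, $|W(t,0)|$ and $|B(t)|^2$ are at most $k(t)$;
- $f(t,\cdot)$ is $k(t)$-Lipschitz;
- $W(t,\cdot)$ is $k(t)(1+r)$-Lipschitz on each $B_r$.

The Hamiltonian
$$H=p\cdot f+\max_{u\in C}\{p\cdot Bu-\tfrac12|u|^2\}-W$$
has generalized gradients bounded by a multiple of $k(t)(1+|x|+|p|)$, so it is complete. Corollary 1 applies to its Lagrangian, although $W$ may decrease quadratically and the system need not be controllable. By Theorem 1, (a) and (b) survive on the same set $U$ when closed state constraints, measurable in $t$, are added.

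**Example 2.** Let $h(p)=-\log(1-|p|^2)$ for $|p|<1$, and $h(p)=+\infty$ otherwise. Let $V\ge0$ be $C^1$ with $|V_t|\le c(1+V)$. Then $H=h(p)+V(t,x)$ is regular. Along trajectories $|\frac d{dt}H|\le c(1+H)$, so $h(p)$ and $\dot x$ stay bounded and $H$ is complete.

Theorems 2 and 3 thus apply to $L=h^*(v)-V(t,x)$, where $0\le h^*(v)\le|v|$. This Lagrangian has linear growth in $v$, and $V$ may grow arbitrarily fast in $x$. Arbitrarily steep ramps have bounded integrals, so high level sets of $I_L$ are not weakly compact.

We finish by showing that four of the hypotheses cannot simply be deleted.

*Finiteness of $F$ at the given point is not enough.* Take $L=\frac12(v^2-x^2)+(1+x^2)^{-1}$ on $[0,\pi]$, with both endpoints zero. The Hamiltonian is complete. Every integral is positive by Wirtinger's inequality, while the integrals of $A\sin t$ tend to $0$ as $A\to\infty$.

*Completeness is needed.* On $R^2$, $L=|v|^2/(1+|x|^2)^2\ge0$ is the energy of a sphere with a pole removed, and $H$ is finite and smooth. For $c_1=-c_0$ with $|c_0|=2$, the shortest spherical path passes through that pole. The infimum is not attained.

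*Condition (R1) cannot be replaced by completeness of the Euler equation.* On $R^2$, take
$$L=(1+|v|^2)^{1/2}-A(x)\cdot v,\qquad A(x)=\frac{2(-x_2,x_1)}{1+|x|^2}.$$
Extremals have constant speed, so they exist for all time, and $L>0$. For $c_0=c_1=(1,0)$, arcs winding more and more often around the unit circle have integrals tending to $0$.

*$H$ and $L$ cannot both be allowed infinite values.* With $h$ as in Example 2 in one variable, take
$$H=h(p_1)+p_2\,\frac{x_1^2}{1+x_1^2}.$$
This Hamiltonian is regular, and it is complete because $p_2$ and $H$ are conserved. Its Lagrangian is $h^*(v_1)\ge0$ when $v_2=x_1^2/(1+x_1^2)$, and $+\infty$ otherwise. For $c_0=(1,0)$ and $c_1=(0,0)$ we have $F=+\infty$. Moving $x_1$ to $0$ in time $\epsilon$, however, costs at most $1$ and ends within $\epsilon$ of $c_1$. So $F$ is not lower semicontinuous.
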